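\documentclass[a4paper,USenglish]{lipics-v2021}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\title{Tree-Intersection Leader Election by Echoing the Maximum}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Distributed algorithms}
\keywords{Leader election, per-node message complexity, birthday paradox}

\nolinenumbers
\hideLIPIcs

\begin{document}

\maketitle

\begin{abstract}
Emek, Kutten, Rafael, and Taubenfeld recently proved a trade-off for randomized implicit leader
election in anonymous synchronous complete $n$-node graphs in the \textsf{CONGEST} model.
For large $n$ and any integer $1\le\ell\le 2\lceil\sqrt{n\log n}\rceil$, a leader can be elected with
high probability using $O(\ell)$ messages per node and $O(\sqrt{n}\log^{1.5}n)$ messages in total,
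in $O(\log_\ell\sqrt{n\log n})$ rounds ($O(\sqrt{n\log n})$ rounds if $\ell=1$).
We give a short, self-contained proof of this theorem by means of a simpler algorithm.
Candidates grow random trees that are never pruned. The communication is then replayed backwards,
and every message carries the largest rank known to its sender.
No leaf budgets or acknowledgment weights are needed, and the union bound that limits the load of
a node also shows that the trees cover enough nodes to intersect.
\end{abstract}

\section{Introduction}

In leader election, identical nodes must single out one of their number.
In the \emph{implicit} version, which is our subject, the other nodes need only know that they were
not chosen. Most of them can therefore stay silent. Indeed, Kutten, Pandurangan, Peleg, Robinson, and
Trehan~\cite{Kutten2015} elect a leader in a synchronous complete graph, with high probability,
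in two rounds and with $O(\sqrt n\log^{1.5}n)$ messages. The work is spread unevenly, however:
each of a few candidates handles $\Theta(\sqrt{n\log n})$ messages by itself.

Emek, Kutten, Rafael, and Taubenfeld~\cite{EKRT2026} showed that this load can be exchanged for time,
by letting each candidate reach its random sample of nodes through an $\ell$-ary tree.
We give a simpler proof of their main result. We state it for an arbitrary error exponent $c$,
so that it covers both notions of high probability considered in~\cite{EKRT2026}.

\begin{theorem}[The Trade-off of~\cite{EKRT2026}]\label{thm:main}
Fix an integer $c\ge1$, and let $n$ be sufficiently large in terms of $c$.
For every integer $1\le\ell\le2\lceil\sqrt{n\log n}\rceil$ there is a randomized \textsf{CONGEST}
algorithm for the anonymous synchronous complete $n$-node graph that, with probability at least
$1-n^{-c}$, solves implicit leader election within the following bounds:
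\begin{enumerate}
\item \textbf{Time:} $O(\sqrt{n\log n})$ rounds if $\ell=1$, and $O(\log_\ell\sqrt{n\log n})$ rounds if $\ell\ge2$.
\item \textbf{Total messages:} $O(\sqrt n\log^{1.5}n)$.
\item \textbf{Messages per node:} $O(\ell)$.
\end{enumerate}
The hidden constants depend only on $c$.
\end{theorem}

The proof in~\cite{EKRT2026} has three main parts. We keep its plan of intersecting random trees,
but change the algorithm so that each part shrinks to a few lines.

\begin{enumerate}
\item \emph{Verifying the winner.}
In~\cite{EKRT2026}, higher ranks prune the trees of lower ranks, and a candidate wins if the weights
of its acknowledgments add up to the size of its tree. This calls for collision rules, a timing
invariant, and a conservation law for weights. Here nothing is pruned and nothing is acknowledged.
A candidate wins unless it hears a higher rank, and correctness follows by tracing a single path
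(Lemma~\ref{lem:echo}).

\item \emph{Controlling the size of a tree.}
A perfect $\ell$-ary tree may be $\ell$ times too large. In~\cite{EKRT2026}, the last level is trimmed
by passing leaf budgets down the tree, and an inductive invariant shows that the budgets are spent
exactly. We adjust only the degree of the root. This gives the right size up to a factor of two,
which is all we need (Equation~\eqref{eq:size}).

\item \emph{Showing that trees intersect.}
The birthday argument requires a tree to occupy many \emph{distinct} nodes. In~\cite{EKRT2026},
this is shown by a coupling and a Chernoff bound, and a second coupling is used for the load.
We let a node draw itself as a destination, which makes all destinations independent and uniform.
We then bound the load first. If no node receives more than $k$ tokens, then $N$ tokens occupy at
least $N/k$ nodes, so distinctness needs no argument of its own (Lemma~\ref{lem:good}).
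\end{enumerate}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} contains the algorithm and the entire
proof, with paths ($\ell=1$) and trees ($\ell\ge2$) treated together. Section~\ref{sec:related}
describes earlier work and the ideas taken from it, and Section~\ref{sec:discussion} concludes.

\section{Model and Preliminaries}\label{sec:model}

\noindent\textbf{Communication Model.}
We use the model of~\cite{EKRT2026}. The network is the complete graph on a set $V$ of $n$ anonymous
nodes. The nodes know $n$, have private randomness, and start together. A node tells its $n-1$ links
apart by local port numbers. In each round every node first sends, and then receives the messages
sent to it in that round. The \textsf{CONGEST} constraint allows one $O(\log n)$-bit message
per port per round. We give each node an extra port that leads to itself and is simulated locally.
Choosing one of the $n$ ports uniformly thus chooses a uniform node of $V$.

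\medskip
\noindent\textbf{Complexity Measures.}
We count the rounds until all nodes halt, the total number of messages sent, and the largest number
of messages that one node sends and receives during the whole execution.
Messages from a node to itself are included, which can only overestimate the cost.

\medskip
\noindent\textbf{Implicit Leader Election.}
An execution solves the problem if one node halts as a leader and the other $n-1$ halt as non-leaders.

\medskip
\noindent\textbf{Parameters.}
We write $\log$ for the binary logarithm. With $c$, $n$, and $\ell$ as in Theorem~\ref{thm:main}, put
\[
\lambda=(c+1)\ln n,\qquad k=2c+2,\qquad N=\bigl\lceil\sqrt{k\lambda n}\,\bigr\rceil=\Theta(\sqrt{n\log n}).
\]
These will be the expected number of candidates, the bound on the number of tokens that land on a
node, and the target size of a tree. Note that $e^{-\lambda}=n^{-c-1}$, and that $\lambda\le n$
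since $n$ is large.

\section{Tree Intersection with an Echo}\label{sec:alg}

\subsection{An Informal Description}

A few nodes become candidates and draw random ranks. Each candidate creates $s$ \emph{tokens}.
In each of $h$ forward rounds, every current token is sent to a uniformly random node.
Unless this is the last forward round, the token is replaced there by $\ell$ new tokens, its
\emph{children}. Tokens carry no identity, so a node stores and transmits only how many there are.
Then come $h$ backward rounds, in which every forward message is answered once, in reverse order of
rounds. In both directions, a message carries the largest rank its sender has seen.
Ranks have no effect on where messages go.

\subsection{How the tree size is chosen}

Let $S_j=1+\ell+\dots+\ell^{j-1}$. Let $h\ge1$ be the largest integer with $S_h\le N$,
and let $s=\lceil N/S_h\rceil$. A candidate's tokens, meaning its $s$ initial tokens and all their
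descendants, number exactly $sS_h$. By the choice of $h$ we have $\ell S_h+1=S_{h+1}>N$,
that is, $N\le\ell S_h$. Together with $sS_h<N+S_h$, this gives
\begin{equation}\label{eq:size}
s\le\ell\qquad\text{and}\qquad N\le sS_h\le 2N .
\end{equation}

\subsection{The Algorithm}

In Algorithm~\ref{alg:echo}, node $v$ keeps its rank $r_v$, the largest rank $m_v$ it has seen,
and the number $t_v$ of tokens it holds. It also records the set $P_v[i]$ of ports on which
messages arrived in round~$i$.

\begin{algorithm}[ht]
\caption{Leader Election by Echoing the Maximum (code for node $v$)}
\label{alg:echo}
\small
\begin{algorithmic}[1]
\Statex \textbf{Phase 1: Candidates}
\State $r_v\gets0$; $t_v\gets0$
\State With probability $\lambda/n$, become a candidate: draw $r_v$ uniformly from $\{1,\dots,n^{c+3}\}$ and set $t_v\gets s$
\State $m_v\gets r_v$
\Statex \textbf{Phase 2: Expansion (Rounds $1$ to $h$)}
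\For{$i=1$ \textbf{to} $h$}
  \State Draw $t_v$ ports independently and uniformly from all $n$ ports
  \State On each port that was drawn $x\ge1$ times, send $\langle m_v,x\rangle$
  \State $P_v[i]\gets$ the set of ports on which a message arrives in this round
  \State $t_v\gets\ell\cdot(\text{sum of the counts $x$ received in this round})$
  \State $m_v\gets$ the maximum of $m_v$ and the ranks received
\EndFor
\Statex \textbf{Phase 3: Echo (Rounds $h+1$ to $2h$)}
\For{$i=h$ \textbf{down to} $1$}
  \State Send $\langle m_v\rangle$ on each port in $P_v[i]$
  \State $m_v\gets$ the maximum of $m_v$ and the ranks received
\EndFor
\Statex \textbf{Phase 4: Decision}
\State Halt as a leader if $r_v=m_v>0$, and as a non-leader otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and Analysis of Algorithm~\ref{alg:echo}}

Let $C$ be the set of candidates. For $u\in C$, let $A_u$ be the set of nodes on which tokens of $u$ land.

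\begin{lemma}[Echo]\label{lem:echo}
If $u,w\in C$ and $A_u\cap A_w\ne\emptyset$, then $m_u\ge r_w$ when the algorithm halts.
\end{lemma}

\begin{proof}
The values $m_v$ never decrease, and a message raises its receiver's value to at least the value
its sender had. Let $z\in A_u\cap A_w$. A token of $w$ that lands on $z$, together with its ancestors,
gives a chain of messages from $w$ to $z$ in consecutive rounds. Hence $m_z\ge r_w$ at the end of Phase~2.
In the same way, a token of $u$ gives nodes $u=v_0,v_1,\dots,v_j=z$, not necessarily distinct, such that
$v_{i-1}$ sends to $v_i$ in round $i$. The port of $v_i$ that leads to $v_{i-1}$ is then in $P_{v_i}[i]$.
So in Phase~3, node $v_i$ sends to $v_{i-1}$ for $i=j,\dots,1$, in consecutive rounds.
This carries a value of at least $r_w$ from $z$ to $u$.
\end{proof}

\begin{lemma}[Load and Intersection]\label{lem:good}
With probability at least $1-n^{-c}$, all of the following hold:
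\begin{enumerate}
\item[(a)] $1\le|C|\le3\lambda$, and the candidates have distinct ranks;
\item[(b)] at most $k$ tokens land on any one node during the execution;
\item[(c)] $A_u\cap A_w\neq\emptyset$ for all distinct $u,w\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a)} We have $\Pr[C=\emptyset]=(1-\lambda/n)^n\le e^{-\lambda}$.
Since $\mathbb{E}[2^{|C|}]=(1+\lambda/n)^n\le e^{\lambda}$, Markov's inequality gives
$\Pr[|C|>3\lambda]\le(e/8)^{\lambda}\le e^{-\lambda}$.
Some two candidates have the same rank with probability at most $n^2/n^{c+3}$.
Thus (a) fails with probability at most $3n^{-c-1}$.

From now on, fix an outcome of Phase~1 that satisfies (a). For the analysis, name each token by its
candidate and its position in that candidate's tree. No token is ever discarded, so the set of names
is fixed in advance. By~\eqref{eq:size}, its size $M$ is at most $6\lambda N$.
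The destination of each token is a fresh uniform draw from $V$, whichever node makes the draw.
Hence the $M$ destinations are independent and uniform on $V$.

\textbf{(b)} By a union bound over all nodes and all sets of $k+1$ tokens, (b) fails with probability at most
\[
n\binom{M}{k+1}n^{-(k+1)}
\le n\left(\frac{6\lambda N}{n}\right)^{2c+3}
=O\bigl(n^{-c-1/2}\log^{3c+5}n\bigr).
\]

\textbf{(c)} For distinct $u,w\in C$, let $B_{u,w}$ be the event that $|A_w|\ge N/k$ and
$A_u\cap A_w=\emptyset$. Each candidate has at least $N$ tokens, so (b) implies $|A_w|\ge N/k$
for all $w\in C$. Therefore, if (b) holds and (c) fails, some $B_{u,w}$ occurs.
To bound $\Pr[B_{u,w}]$, condition only on the destinations of the tokens of $w$.
The tokens of $u$ then avoid $A_w$ independently, each with probability
$1-|A_w|/n\le e^{-|A_w|/n}$. Hence
\[
\Pr[B_{u,w}]\le e^{-N^2/(kn)}\le e^{-\lambda}=n^{-c-1}.
\]
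There are at most $9\lambda^2$ pairs $(u,w)$. The total failure probability is thus at most
$(3+9\lambda^2)n^{-c-1}+O(n^{-c-1/2}\log^{3c+5}n)$.
This bound does not involve $\ell$, and it is below $n^{-c}$ for large $n$.
\end{proof}

Call an execution \emph{good} if it satisfies (a)--(c). Theorem~\ref{thm:main} follows from
Lemma~\ref{lem:good} and the next three statements, which involve no probability.

\begin{theorem}[Safety and Liveness]\label{thm:correct}
A good execution elects exactly one leader.
\end{theorem}

\begin{proof}
By (a), there is a unique candidate $w$ of highest rank. No value in the network exceeds $r_w$,
so $m_w=r_w>0$ and $w$ is elected. Any other candidate $u$ ends with $m_u\ge r_w>r_u$, by (c) and
Lemma~\ref{lem:echo}, and is not elected. A non-candidate has rank $0$ and is not elected either.
\end{proof}

\begin{theorem}[\textsf{CONGEST}]\label{thm:congest}
Every execution obeys the \textsf{CONGEST} constraint.
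\end{theorem}

\begin{proof}
A node sends at most one message per port per round. The message holds a rank of at most $n^{c+3}$,
and possibly a count. The count is at most the total number of tokens, which is at most $2Nn$.
Both numbers have $O(\log n)$ bits.
\end{proof}

\begin{theorem}[Complexity Bounds]\label{thm:complexity}
Every execution takes $O(\sqrt{n\log n})$ rounds if $\ell=1$, and $O(\log_\ell\sqrt{n\log n})$ rounds
if $\ell\ge2$. A good execution uses $O(\sqrt n\log^{1.5}n)$ messages in total and at most
$2(k+1)\ell+2k=O(\ell)$ messages per node.
\end{theorem}

\begin{proof}
\textbf{Time:} There are $2h$ rounds. If $\ell=1$, then $h=N$. If $\ell\ge2$, then
$\ell^h\le\ell S_h\le\ell N=O(n\log n)$, so $h=O(\log_\ell\sqrt{n\log n})$.

\textbf{Total Messages:} Each message of Phase~2 carries at least one token and is answered exactly
once in Phase~3. By (a) and~\eqref{eq:size} there are at most $6\lambda N$ tokens, and hence at most
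$12\lambda N=O(\sqrt n\log^{1.5}n)$ messages.

\textbf{Per-Node Messages:} By (b), a node receives at most $k$ tokens. It therefore sends at most
$s+k\ell\le(k+1)\ell$ tokens, and handles at most $(k+1)\ell+k$ messages in Phase~2.
It handles the same number of messages in Phase~3.
\end{proof}

\section{Related Work}\label{sec:related}

The scheme of sampling $O(\log n)$ ranked candidates and comparing them at common random referees is
that of Kutten et al.~\cite{Kutten2015}. Their algorithm for general graphs already sends token counts
in place of tokens, and lets any node on a walk act as a referee. They also prove that
$\Omega(\sqrt n)$ messages are needed in complete graphs for any constant success probability above $1/e$.
Intersections of random sets of size about $\sqrt n$ were used earlier in the probabilistic quorum
systems of Malkhi, Reiter, Wool, and Wright~\cite{MRWW2001}, which Ramanathan et al.~\cite{RFJGS2007}
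applied to leader election.

The closest work is~\cite{EKRT2026}, to which the trade-off itself is due. From it we take the random
$\ell$-ary expansion, the bundling of tokens that share a link, the storing of arrival ports by round,
and the union bound over constant-size sets of tokens that controls the load.
Forwarding the largest value seen is the classical \emph{FloodMax} rule (see~\cite{Lyn96}).
Returning information along the edges of an expansion goes back to the echo algorithms of
Chang~\cite{Chang1982} and Segall~\cite{Segall1983}, and adding self-loops to a random walk is a
standard device. Our contribution is to combine these so that the trees do not depend on the ranks,
to set the tree size at the root, and to derive intersection from the load bound.

Implicit election with few messages has also been studied in general graphs, in terms of mixing time
and conductance~\cite{GRS2018,KM2021}, and in asynchronous complete graphs~\cite{EKRT2025}.

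\section{Discussion}\label{sec:discussion}

\noindent\textbf{Why pruning can be dropped.}
In~\cite{EKRT2026}, pruning disqualifies the lower ranks and keeps several ranks from competing for one link.
A single maximum in each message serves both purposes. The messages that pruning saves play no part
in the bounds, since the analysis in~\cite{EKRT2026} also charges every candidate for a full tree.

\medskip
\noindent\textbf{Scope and constants.}
The theorems of~\cite{EKRT2026} are phrased for the particular algorithms given there. We have proved
the same asymptotic guarantees, in the same model and for the same range of $\ell$, for a different
algorithm. Both proofs assume that $n$ is large. Our trees are larger by a constant factor.
For error probability $1/n$, Theorem~\ref{thm:complexity} gives at most $10\ell+8$ messages per node,
compared with the bound $12\ell+10$ in~\cite{EKRT2026}.

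\medskip
\noindent\textbf{Open questions.}
We do not address the questions raised in~\cite{EKRT2026}, among them whether the trade-off is optimal
and whether it extends to regular graphs. For the latter, it may help that Lemma~\ref{lem:echo} holds
in any graph. Completeness is used only in Lemma~\ref{lem:good}, to make the destinations independent
and uniform.

\end{document}
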